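# Polynomial Delay for Poor Man's Propositional Dependence Logic in Polynomial Space or without a Bound on the Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meier and Reinbold enumerate the satisfying teams of size at most $k$ of a Poor Man's propositional dependence logic formula $\varphi$ in order of cardinality, with delay $O(k^3|\varphi|)$ and exponential space. We lower the delay to $O(|\varphi|+kn)$ in the same order, where $n$ is the number of variables. If no order is prescribed, we reach this delay in space $O(k|\varphi|)$. Thus polynomial delay and polynomial space can be combined for polynomial $k$. If no order is prescribed and each team is produced by editing its predecessor, we reach delay $O(|\varphi|+n^3)$ without any bound on the team size. That algorithm may use doubly exponential space. All bounds count pointer operations at unit cost. On the negative side, the order of cardinality cannot be kept with polynomial delay and polynomial space, unless every language in UP can be decided in time $2^m m^{O(1)}$ with polynomial advice, $m$ being the input length. Lexicographic enumeration with polynomial delay is impossible unless P = NP.

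## 1 Introduction

Suppose that a table of product configurations has Boolean columns and must obey some functional dependencies, say that the choice of engine and gearbox determines whether a tow bar is fitted. To test software that reads such tables, one wants to generate all legal tables. In dependence logic [15], a table is a *team*, that is, a set of assignments, and a functional dependency is an atom ${=}(P,Q)$. Conjunctions of these atoms and of literals form Poor Man's propositional dependence logic, $\mathcal{PDL}^-$.

There are usually very many legal tables. An algorithm is therefore judged by its *delay*, the time between consecutive outputs [11], and by its memory. The difficulty here is that a row can be added to a table in exponentially many ways, of which few may be legal.

Meier and Reinbold [14] initiated the study of this problem. Their main theorem enumerates the satisfying teams of size at most $k$ in order of cardinality with delay $O(k^3|\varphi|)$. This is polynomial for polynomial $k$, but the algorithm needs exponential space. Their second algorithm has polynomial space and only incremental polynomial delay. They prove that polynomial delay in order of cardinality requires a polynomial size bound, and that polynomial space is impossible when the size is unrestricted. They leave other orders open. Meier [13] later highlighted the question whether the growing delay can be avoided in polynomial space.

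Subsequent work on enumerating teams concerns first-order team logics [10]. Capelli and Strozecki [3] give a general conversion from incremental linear time to polynomial delay in polynomial space. It reorders the output and multiplies delay and space by the logarithm of the number of solutions, which here can be of order $kn$. We do not use it. We know of no earlier improvement of the bounds in [14].

In this paper we improve the main theorem of [14] in three directions. Pointer operations have unit cost throughout.

| | Sorted by cardinality | Team size | Delay | Space |
|---|---|---|---|---|
| [14] | yes | $\le k$ | $O(k^3\lvert\varphi\rvert)$ | exponential in $kn$ |
| Theorem 6 | yes | $\le k$ | $O(\lvert\varphi\rvert+kn)$ | exponential in $kn$ |
| Theorem 7 | no | $\le k$ | $O(\lvert\varphi\rvert+kn)$ | $O(k\lvert\varphi\rvert)$ |
| Theorem 12 | no | arbitrary | $O(\lvert\varphi\rvert+n^3)$, editing in place | up to doubly exponential |

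Hence polynomial delay can be combined with each one of three requirements: the order of cardinality, polynomial space, and unbounded team size. Two of the three pairs of requirements are excluded in [14]. Theorem 15 excludes the remaining pair, order and space, under a non-uniform hardness assumption on UP. Proposition 16 answers the question from [14] on the lexicographic order negatively, assuming P ≠ NP.

The algorithms use the invariance under flipping bits found in [14]. The new observation is that this invariance removes the search for a new row altogether. It suffices to try the all-zero row, once per team.

## 2 Preliminaries

We work with RAMs. Following or copying a pointer takes one step, as in the analysis of tries in [14]. Apart from pointers, we charge $O(n)$ steps for an operation on an $n$-bit string. Space is the number of registers used. Polynomial space also requires contents and addresses of polynomial length.

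**Team-based propositional logic.** A formula of $\mathcal{PDL}^-$ is a conjunction of constants $0,1$, literals, and atoms ${=}(P,Q)$, where $P$ and $Q$ are sets of variables. A team for $\varphi$ is a set of assignments to the variables of $\varphi$. A team satisfies a literal if all its members do. It satisfies ${=}(P,Q)$ if any two members that agree on $P$ also agree on $Q$. Every team satisfies $1$, and only the empty team satisfies $0$.

Literals can be eliminated in linear time [14]. If $\varphi$ contains $0$ or two complementary literals, no nonempty team satisfies it. Otherwise we delete the variables fixed by literals from all atoms and restore their values on output. If no variable remains, there is exactly one nonempty satisfying team. These steps do not affect our bounds. So we assume that $\varphi$ is a conjunction of dependence atoms in variables $x_1,\dots,x_n$, where $1\le n\le|\varphi|$.

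**Enumeration problems.** An enumeration algorithm outputs every solution exactly once and halts. Its delay also covers the time before the first and after the last output. DelayP is the class of problems with polynomial delay, and DelaySpaceP additionally demands polynomial space. In IncP, the $i$-th delay is polynomial in $i$ and the input length.

In Sections 3.1 and 3.2 every team is written out in full. In Section 3.3 teams can be exponentially large, so we enumerate *in place*. The current team is kept in a trie, assignments are inserted and deleted in time $O(n)$ each, and the algorithm signals when the trie holds the next solution. This is the edit model used, for example, in [1]. The delay lower bound of [14] applies to it, since that bound counts the differences between consecutive teams.

**Group action.** We identify assignments with vectors in $\mathbb F_2^n$, and write $e_i$ for the unit vectors. The translate of a team is $z+T=\{z+s:s\in T\}$. Assignments are ordered as binary numbers, with $x_n$ most significant. For $s\neq0$ let $\operatorname{last}(s)=\max\{i:s_i=1\}$.

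**Lemma 1** ([14]). *If $T\models\varphi$, then all subteams and all translates of $T$ satisfy $\varphi$.*

*Proof.* A team fails exactly when some pair $s,t$ of its members violates an atom. Whether this happens depends only on $s+t$. ∎

## 3 Results

Let $f(m)\ge1$ be computable, in binary, in time polynomial in $m$. The problem $\mathrm{EnumTeam}(\mathcal{PDL}^-,f)$ asks for all teams $T\models\varphi$ with $1\le|T|\le f(|\varphi|)$. The problem $\mathrm{EnumTeamSize}(\mathcal{PDL}^-,f)$ asks for the same teams in nondecreasing cardinality. The choice $f(m)=2^m$ removes the size bound and gives $\mathrm{EnumTeam}(\mathcal{PDL}^-)$.

Our algorithms receive $\varphi$ and a bound $k$ with $1\le k\le 2^n$. Let $\mathcal T_\ell$ be the set of satisfying teams of size $\ell$, and let $\mathcal T^0_\ell$ consist of those that contain $0$.

### 3.1 Enumeration with delay linear in the team size

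#### 3.1.1 Flipping bits and adding zero

For a team $B$ containing $0$, put
$$L(B)=\{\operatorname{last}(b):b\in B\setminus\{0\}\},\qquad Z(B)=\{z: z_i=0\text{ for all }i\in L(B)\}.$$

**Lemma 2.** *We have $z=\min(z+B)$ if and only if $z\in Z(B)$. The map $(B,z)\mapsto z+B$ is a bijection from $\{(B,z):B\in\mathcal T^0_\ell,\ z\in Z(B)\}$ onto $\mathcal T_\ell$.*

*Proof.* For $b\ne0$, the most significant position in which $z$ and $z+b$ differ is $\operatorname{last}(b)$. So $z<z+b$ exactly when $z$ vanishes there. This proves the first claim. By Lemma 1, the inverse map sends $T$ to $(z+T,z)$ with $z=\min T$. ∎

In particular, for $z\in Z(B)$ the team $z+B$ contains $0$ only if $z=0$.

**Lemma 3.** *The map $T\mapsto T\cup\{0\}$ is a bijection from $\{T\in\mathcal T_\ell: 0\notin T,\ T\cup\{0\}\models\varphi\}$ onto $\mathcal T^0_{\ell+1}$.*

*Proof.* By Lemma 1, deleting $0$ is the inverse map. ∎

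#### 3.1.2 The algorithm

The two lemmas organise all satisfying teams in a tree, in the manner of reverse search [2]. Algorithm 1 explores it in one of two modes.

**Algorithm 1: Enumerating satisfying teams**

```
1  list ← [({0}, 0)]
2  while list is not empty:
3      remove the first pair (B, z)
4      output T = z + B
5      if z has a successor z' in Z(B):
6          put (B, z') at the front
7      if z ≠ 0 and |B| < k and T ∪ {0} satisfies φ:
8          put (T ∪ {0}, 0) at the back (queue mode)
                           or at the front (stack mode)
```

**Lemma 4.** *In both modes, Algorithm 1 outputs every satisfying team of size $1,\dots,k$ exactly once, and nothing else. In queue mode the output is sorted by cardinality. In stack mode the sizes $|B|$ strictly decrease along the list.*

*Proof.* Call $(B,z)$ admissible if $B\in\mathcal T_\ell^0$ for some $\ell\le k$ and $z\in Z(B)$. Only admissible pairs enter the list, and each has a single way of entering it:

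- The pair $(\{0\},0)$ enters at the start.
- A pair $(B,z)$ with $z\neq0$ enters when $(B,z'')$ is treated, where $z''$ precedes $z$ in $Z(B)$.
- A pair $(B,0)$ with $|B|\ge2$ enters when the unique pair representing $B\setminus\{0\}$ is treated (Lemmas 2 and 3).

By induction on $|B|$ and then on $z$, each pair enters at most once. Hence the algorithm halts, having treated every pair that entered. The same induction now shows that every admissible pair enters. Lemma 2 gives the first claim.

Treating a pair of size $\ell$ inserts at most one pair of size $\ell$ and then at most one of size $\ell+1$. In queue mode this keeps the sizes in the list nondecreasing and within one of each other. In stack mode it keeps them strictly decreasing. ∎

Every iteration produces an output. It remains to make the iterations fast. We never translate stored teams, and we share their storage by path copying [5].

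**Lemma 5.** *An iteration can be performed in time $O(|\varphi|)$, plus $O(|T|n)$ for writing $T$. It allocates $O(|\varphi|)$ registers.*

*Proof.* Represent $B$ as $o+S$, where $S\models\varphi$ and $o\in S$. Along with $o$ and $|S|$, we store the following binary tries:

- a main trie containing the members of $S$, read from $x_n$ down to $x_1$;
- for every atom ${=}(P,Q)$, a trie containing the concatenations $s|_P\,s|_Q$ for $s\in S$.

The depths of these tries add up to $O(|\varphi|)$.

The set $L(B)=\{\operatorname{last}(s+o):s\in S\setminus\{o\}\}$ consists of the positions at which the path of $o$ branches in the main trie. It is found in time $O(n)$. The successor of $z$ in $Z(B)$ is obtained by a binary increment that skips these positions.

Put $v=z+o$. Then $T=v+S$, which can be written out by traversing the main trie. Furthermore,
$$T\cup\{0\}=v+(S\cup\{v\}).$$
By Lemma 1, line 7 only has to test $S\cup\{v\}$. This team violates ${=}(P,Q)$ exactly when the trie of that atom contains the path $v|_P$ but not the path $v|_P\,v|_Q$. All tests together take time $O(|\varphi|)$.

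In line 8 we represent the new team by the offset $v$ and the set $S\cup\{v\}$. In each trie we create a new copy of the path of $v$ and share all subtries off this path. This takes time and space $O(|\varphi|)$ and leaves the representation of $S$ intact. ∎

Lemmas 4 and 5, applied in queue mode, give the first improvement.

**Theorem 6.** *The nonempty satisfying teams of size at most $k$ can be enumerated in order of cardinality with delay $O(|\varphi|+kn)$.*

The term $kn$ is the length of an output of size $k$. In this order, the linear dependence on $k$ is optimal even in place. As shown in [14], every team of size at least three satisfying $\bigwedge_{i<n}{=}(\{x_i\},\{x_n\})$ is constant on $x_n$. For $3\le k\le2^{n-1}$ both constants occur among the teams of size $k$, so some two consecutive outputs of size $k$ are disjoint.

### 3.2 Limiting memory space

**Theorem 7.** *If no order is prescribed, the nonempty satisfying teams of size at most $k$ can be enumerated with delay $O(|\varphi|+kn)$ in space $O(k|\varphi|)$. In particular, $\mathrm{EnumTeam}(\mathcal{PDL}^-,f)\in\mathrm{DelaySpaceP}$ for every polynomial time computable $f\in m^{O(1)}$.*

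*Proof.* Use stack mode. By Lemma 4 the list holds at most $k$ pairs. Reserve $k$ blocks of $O(|\varphi|)$ registers; they need no initialisation. Whenever a representation of a team of size $\ell$ is created, put its new nodes and root pointers into block $\ell$. Such a representation refers only to blocks $1,\dots,\ell$.

Block $\ell+1$ is overwritten only while a pair of size $\ell$ is treated. At that moment every pair in the list has size at most $\ell$, so nothing still needed is destroyed. Lemma 5 bounds the delay. ∎

### 3.3 Removing the bound on the team size

Algorithm 1 finds each team in time independent of its size. Consecutive teams, however, may be far apart. We now rearrange them so that few edits lead from one to the next.

The output is divided into rounds. Each round traverses a tree of teams, and the following trees are built in the meantime. Amarilli and Monet [1] use such a schedule for regular languages. The additional obstacle here is that the satisfying teams of a given size can be far from each other. Every round may therefore need its own small teams as connections, and these must be set aside before we know where they are needed.

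Let $T_1,\dots,T_M$ be the sequence of teams produced in queue mode. Note that $M<2^{2^n}$.

#### 3.3.1 Constructing a catalogue of teams

For $T\ne\emptyset$ write $T^-=T\setminus\{\min T\}$. We keep one *record* for each $T_i$ and one for $\emptyset$. The record of $T$ contains:

- the size $|T|$ and, if $T\neq\emptyset$, the assignment $\min T$ and a pointer to the record of $T^-$;
- a trie mapping $s$ to the record of $T\cup\{s\}$, for those $s$ below all members of $T$ for which this record has been created;
- *flip pointers* to the records of $e_1+T,\dots,e_n+T$.

Following the trie is called *extending $T$ by $s$*. It takes time $O(n)$.

**Lemma 8.** *The records can be created in order so that the first $i$ take time $O(i(|\varphi|+n^2))$ and the whole process takes time $O(M(|\varphi|+n^2))$. The flip pointers of the teams of size $\ell$ are filled in just before the first record of size $\ell+1$ is created.*

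*Proof.* Run queue mode without writing out the teams. The flip pointers of $\emptyset$ point to itself.

Each pair $(B,z)$ carries a pointer to the record of $B\setminus\{0\}$. This is $\emptyset$ or the team that was being treated when $(B,0)$ was inserted, so the pointer is available. For $T=z+B$ we have $\min T=z$ and $T^-=z+(B\setminus\{0\})$. We reach the record of $T^-$ along at most $n$ flip pointers, create the record of $T$, and enter it in the trie of $T^-$.

Now suppose that all records of size at most $\ell$ exist, as do all flip pointers for smaller sizes. We find the record of $e_h+T$ for $|T|=\ell$ and $1\le h\le n$. Let $a=\min T$ and $W=e_h+T^-$.

If $W=\emptyset$ or $a+e_h<\min W$, extend $W$ by $a+e_h$.

Otherwise $b=\min W$ is the minimum of $e_h+T$. Flipping $W^-$ gives $T\setminus\{a,b+e_h\}$. Extending this by $a$ gives $T\setminus\{b+e_h\}$. Flipping again gives $(e_h+T)\setminus\{b\}$, and extending by $b$ gives $e_h+T$. Only teams of size less than $\ell$ have been flipped.

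Each flip pointer thus costs $O(n)$. We charge this to the team $T$, whose record already exists. ∎

#### 3.3.2 Setting teams aside

We store the number of a round in the smallest members of a team, by deleting other members. This resembles coding for memory with defective cells, for which see [7]. Our code uses the colouring of triples familiar from the Erdős–Hajnal stepping-up argument [6].

For assignments $r<s<t$ we have $\operatorname{last}(r+s)\ne\operatorname{last}(s+t)$, because $s$ has a $1$ at the first of these positions and a $0$ at the second. The *type* of the triple is $1$ if the first position is larger, and $0$ otherwise.

**Lemma 9.** *Among any $n+2$ assignments in increasing order, there are three consecutive ones of type $0$ and three consecutive ones of type $1$.*

*Proof.* Otherwise the $n+1$ values $\operatorname{last}(s+t)$ of neighbouring assignments would form a strictly monotone sequence in $\{1,\dots,n\}$. ∎

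Call a team $T=\{a_1<\dots<a_\ell\}$ *marked* if
$$\ell\ge3n+1,\qquad a_2\ne a_1+e_1,\qquad a_1(x_1)\equiv\ell\pmod 2.$$
Its *label* is the number in $\{0,\dots,2^n-1\}$ whose $r$-th binary digit is the type of $(a_{3r-1},a_{3r},a_{3r+1})$, for $r=1,\dots,n$. Put $c=n(n+2)+3$.

**Lemma 10.** *Let $|T|\ge c$ and $0\le j<2^n$. Deleting some of the $c$ smallest members of $T$ yields a marked proper subteam with label $j$. Given these members, the deletions can be found in time $O(cn)$.*

*Proof.* Keep $a_1$ and delete $a_2$. Divide $a_3,\dots,a_{c-1}$ into $n$ consecutive groups of $n+2$ assignments. From group $r$ keep only a triple whose type is the $r$-th digit of $j$, using Lemma 9. Finally, keep or delete $a_c$ so that the size has the required parity.

The second smallest remaining assignment exceeds $a_1$ by at least two as a binary number. So it is not $a_1+e_1$. ∎

Marked teams may have to wait for a later round. The next lemma shows that enough teams do not.

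**Lemma 11.** *At least $(i-1)/2$ of $T_1,\dots,T_i$ are unmarked, and no three consecutive teams are all marked.*

*Proof.* In queue mode, the teams $z+B$ for a fixed $B$ appear consecutively, in increasing order of $z\in Z(B)$.

If $e_1\in B$, the two smallest members of $z+B$ are $z$ and $z+e_1$. None of these teams is marked.

If $e_1\notin B$, then $1\notin L(B)$. The values of $z$ come in consecutive pairs $z,z+e_1$. The two corresponding teams have equal size and their minima differ at $x_1$, so at most one of them is marked.

The sequence therefore splits into intervals of length one or two, each containing an unmarked team. Both claims follow. ∎

#### 3.3.3 The algorithm

Define
$$\operatorname{round}(T_i)=\begin{cases}\max\{\lfloor\log_2 i\rfloor,\operatorname{label}(T_i)\}&\text{if $T_i$ is marked,}\\ \lfloor\log_2 i\rfloor&\text{otherwise.}\end{cases}$$
All rounds are smaller than $2^n$. We arrange the teams of round $j$ in a tree $R_j$, whose root is an additional node representing $\emptyset$.

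Let $T_i$ have round $j$. If $|T_i|<c$, its parent is the root. Otherwise its parent is the subteam with label $j$ given by Lemma 10. That subteam satisfies $\varphi$ and is smaller, so it equals $T_h$ for some $h<i$. Since $\lfloor\log_2h\rfloor\le\lfloor\log_2i\rfloor\le j$, its round is exactly $j$. Thus $R_j$ is a tree, and adjacent nodes differ in at most $c$ assignments.

The *builder* runs the process of Lemma 8 and inserts each new team into its tree, as follows.

1. It reads the at most $c$ smallest members along the pointers $T\to T^-$, and computes the round. The index $i$ is kept in a binary counter with constant amortised cost per increment.
2. If $|T_i|\ge c$, it finds the parent's record. It starts from $T_i$ without its $c$ smallest members and extends by the retained ones in decreasing order. All teams on the way are proper subteams of $T_i$, so their records exist.
3. It appends $T_i$ to the parent's list of children and stores the deleted assignments on the edge.

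Roots are created when first needed and kept in a trie indexed by $j$. An insertion takes time $O(cn)=O(n^3)$. Hence there is a bound $p=O(|\varphi|+n^3)$ such that the builder has inserted $T_1,\dots,T_i$ after $pi$ steps, and halts within $pM$ steps.

The trees are traversed with the standard alternation of preorder and postorder [12].

**Algorithm 2: Enumerating satisfying teams in place**

```
1  run the builder for 4p steps;  j ← 0;  current team ← ∅
2  while a root with index at least j exists:
3      j ← the least such index
4      traverse R_j depth first, editing the current team along each edge:
5          output a node of odd depth on entering it
6          output a node of positive even depth on leaving it for its parent
7          after each output, run the builder for 4p steps
8      j ← j + 1
```

**Theorem 12.** *If no order is prescribed, then for every $k$, including $k=2^n$, the nonempty satisfying teams of size at most $k$ can be enumerated in place with delay $O(|\varphi|+n^3)$. Consecutive teams differ in $O(n^2)$ assignments. The space is $O(M(|\varphi|+n^3))$, where $M$ is the number of solutions.*

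*Proof.* We show by induction that at each test in line 2, exactly the teams of rounds below $j$ have been output, each once. This holds initially.

Assume it holds at some test, and put $i=\min\{2^j-1,M\}$. Every unmarked team among $T_1,\dots,T_i$ has round below $j$. By Lemma 11 there have been at least $(i-1)/2$ outputs. The builder has therefore been granted at least
$$4p\Bigl(1+\frac{i-1}{2}\Bigr)=2p(i+1)$$
steps. There are two cases.

If $M\le2(i+1)$, the builder has halted and all trees are complete. The algorithm correctly selects the next nonempty round, or stops if there is none.

Otherwise $i=2^j-1$, and $T_1,\dots,T_{2^{j+1}}$ have been inserted. Teams of round $j$ have indices below $2^{j+1}$, so $R_j$ is complete. Moreover, one of $T_{2^j},\dots,T_{2^{j+1}-1}$ is unmarked. For $j\le1$ this holds because $T_1$ and $T_2$ are singletons, and for $j\ge2$ it follows from Lemma 11. So round $j$ is nonempty and line 3 selects it.

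In both cases, any tree traversed is complete, and each of its non-root nodes is output once. This proves the invariant and correctness.

For the delay, concatenate the traversals. Each starts and ends at the empty team at depth zero, and each move changes the parity of the depth. Thus every second move starts at even depth. Such a move has an output directly after it if it goes down, and directly before it if it goes up. Consequently at most three moves separate consecutive outputs, precede the first, or follow the last.

These moves edit at most $3c$ assignments, in time $O(n^3)$. In addition there are $4p$ builder steps and at most one search for a root, which takes time $O(n)$. The space is bounded by the running time of the builder, up to a constant factor. ∎

**Corollary 13.** *With output in place and unit-cost pointers, $\mathrm{EnumTeam}(\mathcal{PDL}^-,f)\in\mathrm{DelayP}$ for every polynomial time computable $f$. In particular, $\mathrm{EnumTeam}(\mathcal{PDL}^-)\in\mathrm{DelayP}$.*

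### 3.4 Consequences of prescribing an order

Theorem 12 cannot hold in order of cardinality, by the remark after Theorem 6. We now give evidence that the same is true of Theorem 7. Some unproved assumption is unavoidable here. If P = NP, a bitwise search for the teams of each size achieves this order with polynomial delay and space for polynomial $k$.

The main step is to embed the cliques of a graph into the satisfying teams. Embeddings into Cayley graphs are known from [4, 9]. We need one that can be expressed by dependence atoms and has few teams per clique.

**Lemma 14.** *From a graph $H=(V,E)$ with $|V|\ge2$ one can compute in polynomial time a formula $\varphi\in\mathcal{PDL}^-$ with $n=O(\log|V|)$ variables and $|\varphi|\ge2^n$, and an injection $\gamma\colon V\to\mathbb F_2^n$, with the following property. For every $\ell\ge5$, the satisfying teams of size $\ell$ are exactly the translates $z+\gamma(K)$ of the $\ell$-cliques $K$ of $H$. The clique $K$ can be recovered from any such translate in polynomial time.*

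*Proof.* We first choose maps $g_1,\dots,g_n\colon V\to\{0,1\}$ such that every partial map defined on at most six vertices is extended by some $g_i$. The standard greedy construction does this. There are at most $(2|V|+1)^6$ such partial maps, and a random map extends each with probability at least $1/64$. The method of conditional expectations finds, in polynomial time, a map extending at least $1/64$ of those not yet covered. So $n=O(\log|V|)$ maps suffice.

Put $\gamma(v)=(g_1(v),\dots,g_n(v))$, which is injective. For an edge $e=uv$ put $d_e=\gamma(u)+\gamma(v)\neq0$. Let $D$ be the set of coordinatewise disjunctions of vectors $d_e$, including the empty disjunction $0$. Write $\preceq$ for the coordinatewise order.

For each set $P$ of variables, let $Q_P$ be the set of variables on which every $d_e$ that vanishes on $P$ also vanishes. Define
$$\varphi=\bigwedge_P{=}(P,Q_P).$$
This formula has $2^n$ atoms and is computable in polynomial time.

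We claim that $\{s,t\}\models\varphi$ if and only if $d=s+t$ lies in $D$. If $d\in D$ vanishes on $P$, so do the vectors $d_e$ of which it is the disjunction. Hence $d$ vanishes on $Q_P$. Conversely, suppose $\{s,t\}\models\varphi$ and let $P$ be the zero set of $d$. The disjunction $d'$ of all $d_e$ vanishing on $P$ satisfies $d'\preceq d$ and has zero set $Q_P$. The atom for $P$ gives $d\preceq d'$. So $d=d'\in D$, and the claim holds.

In particular, every translate of $\gamma(K)$ satisfies $\varphi$ when $K$ is a clique.

For the converse, let $T\models\varphi$ have size $\ell\ge5$. Fix any $s\in T$, and take distinct nonzero $a,b\in s+T$. Then $a$, $b$ and $a+b$ lie in $D\setminus\{0\}$. Consider any edges $e,e',e''$ with
$$d_e\preceq a,\qquad d_{e'}\preceq b,\qquad d_{e''}\preceq a+b.$$
If they do not form a triangle, they form a bipartite graph on at most six vertices. Some $g_i$ then separates the endpoints of all three edges. This gives $a_i=b_i=(a+b)_i=1$, which is impossible.

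So every such choice forms a triangle. As $e'$ and $e''$ determine $e$, only one edge $e$ satisfies $d_e\preceq a$. Therefore $a=d_e$.

It follows that $F=\{e:d_e\in s+T\}$ has exactly $\ell-1\ge4$ edges, any two of which lie in a common triangle. Four or more pairwise intersecting edges have a common vertex $u$. The endpoints of the edges in $F$ thus form an $\ell$-clique $K$, and $s+T=\gamma(u)+\gamma(K)$.

Finally, suppose $T=z+\gamma(K')$ for a clique $K'$ and $s=z+\gamma(u')$. By the uniqueness just proved, $F=\{u'v:v\in K'\setminus\{u'\}\}$. So computing $F$ recovers $K'$. ∎

Recall that UP is the class of languages with a polynomial time verifier that accepts at most one witness for each input. Witnesses may be much longer than the input, so exhaustive search only gives time $2^{m^{O(1)}}$.

**Theorem 15.** *Let $f(m)=m$. If $\mathrm{EnumTeamSize}(\mathcal{PDL}^-,f)\in\mathrm{DelaySpaceP}$, then every language in UP can be decided on inputs of length $m$ in time $2^m m^{O(1)}$ and polynomial space, given $m^{O(1)}$ bits of advice that depend only on $m$.*

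*Proof.* Let $\mathcal A$ be such an enumeration algorithm and fix a language in UP. For length $m$, turn its verifier into a polynomial-size circuit $C(x,w)$ of fan-in at most two. The circuit accepts at most $2^m$ pairs $(x,w)$. We may assume that it has $\ell\ge5$ gates, counting inputs, and that its output gate is a conjunction.

Form a graph $H$ whose vertices are the pairs $(g,\alpha)$. Here $g$ is a gate, and $\alpha$ assigns values to $g$ and its predecessors consistently with the operation of $g$. For the output gate we require $\alpha(g)=1$. Two vertices are adjacent if they belong to different gates and their assignments agree wherever both are defined. The $\ell$-cliques of $H$ correspond bijectively to the accepted pairs $(x,w)$, and there are no larger cliques.

Apply Lemma 14. We have $\ell\le|V|\le2^n\le|\varphi|$, so the size bound $f$ admits all teams of size $\ell$. There are at most $2^m2^n=2^m m^{O(1)}$ satisfying teams of this size, and no larger ones.

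As advice, take the configuration of $\mathcal A$ on $\varphi$ directly after its last output of size less than $\ell$. It has polynomial length, since $\mathcal A$ uses polynomial space.

On input $x$, resume $\mathcal A$ from this configuration. It outputs exactly the satisfying teams of size $\ell$ and halts, in total time $2^m m^{O(1)}$. Decode each team into a clique and hence into an accepted pair. Accept if some pair has first component $x$. ∎

We end with the lexicographic order of [14]. Teams are compared as increasing sequences of assignments, and a proper prefix comes first.

**Proposition 16.** *Unless P = NP, lexicographic enumeration of the nonempty satisfying teams of size at most $k$ is not in IncP, and hence not in DelayP. This holds for every fixed $k\ge3$, and also without a size bound.*

*Proof.* We reduce from the NP-complete problem Set Splitting [8]. Given nonempty subsets $C_1,\dots,C_q$ of $X=\{x_1,\dots,x_r\}$, it asks for an assignment that is constant on no $C_j$. Let $y=x_{r+1}$, the most significant variable, and put
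$$\varphi=\bigwedge_{i=1}^r{=}(\{y,x_i\},X)\ \wedge\ \bigwedge_{j=1}^q{=}(C_j,\{y\}).$$
Let $u$ be $1$ on $X$ and $0$ on $y$.

If $s\neq0$ and $s(y)=0$, then $\{0,s\}\models\varphi$ exactly when $s=u$. So the first two outputs are $\{0\}$ and $\{0,u\}$.

If $s(y)=1$, then $\{0,s\}\models\varphi$ exactly when $s$ vanishes identically on no $C_j$. Applying this to $s$ and $s+u$, we see that $\{0,u,s\}\models\varphi$ exactly when $s$ is constant on no $C_j$.

Hence the instance is positive if and only if the third output properly contains $\{0,u\}$. An IncP algorithm produces its first three outputs in polynomial time. ∎

## 4 Conclusion

Adding the zero assignment and flipping bits suffice to generate all satisfying teams of a $\mathcal{PDL}^-$ formula, with one test per team. This gives delay $O(|\varphi|+kn)$, either in order of cardinality or in space $O(k|\varphi|)$. With output in place, unit-cost pointers and enough memory, a different order makes the delay independent of $k$. The order of cardinality, polynomial delay and polynomial space cannot all be achieved if some language in UP lacks an algorithm of the kind described in Theorem 15.

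Several questions remain. Can the unrestricted problem be solved in place with polynomial delay and singly exponential space? Can consecutive teams in Theorem 12 be made to differ in a constant number of assignments? Can the hypothesis behind Theorem 15 be weakened to P ≠ NP?
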